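\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sdp}{s_{dp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\op}{\mathrm{op}}

\title{A Nearly Linear-Time Particle Filter for Bayesian Inference\\ on High-Dimensional Privatized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who sees only a differentially private summary must integrate over every database that could have produced it. The particle filter of Chen, Sanghi and Awan does so by rejection, and its estimates are consistent and asymptotically normal. For a $d$-dimensional sum over $n$ records, however, one particle can cost order $n^{1+d/2}$ simulated records. We give a particle filter for sums released by a $K$-norm mechanism that targets the same posterior and uses the data model only through a simulator. It has (i) cost $n\,\mathrm{polylog}\,n$ per particle in each fixed dimension, for every norm and hence for the Laplace mechanism, (ii) cost polynomial in $d$ for the $\ell_2$ mechanism and quasi-polynomial in $d$ for the $\ell_\infty$ mechanism, at every fixed privacy budget, (iii) finite-sample bounds for normal approximation and interval coverage, with the variance of a sampler that knows the likelihood, and (iv) an unbiased estimate of the marginal likelihood. The bounds are uniform over the law of a record and hold for all but a prescribed fraction of the releases generated by the model.
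\end{abstract}

\section{Introduction}

Under differential privacy (DP; \citealp{dwork}), a curator publishes a randomized summary $\sdp$ of a confidential database $x$, together with the rule used to randomize it. Because the rule is public, the posterior of a model parameter $\theta$ given $\sdp$ is well defined. Computing it is the difficulty, since the likelihood $p(\sdp\mid\theta)$ is an integral over all $n$ unobserved records.

Two standard methods target this posterior exactly. Data augmentation runs a Markov chain on the records \citep{ju}, so its accuracy depends on a mixing time that is usually unknown. Rejection sampling simulates whole databases until one is compatible with $\sdp$ \citep{gong}. \citet{csa} place the rejection step inside a particle filter, called DP-PF, which improves the proposal for $\theta$ over several rounds. They prove strong consistency and a central limit theorem (CLT), and derive confidence intervals and an estimate of the marginal likelihood.

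Those theorems let the number of particles grow while the problem stays fixed. They bound neither the error of a finite run nor the cost of a particle. The cost can be large even when $\theta$ is known: a sum of $n$ records fluctuates on the scale $\sqrt n$, and rejection must hit a target of constant size in each of $d$ coordinates.

\textbf{Our Contributions.}
We strengthen these theorems for independent records whose sum is released by a $K$-norm mechanism, a class that contains the models in the simulation study of \citet{csa}. We replace rejection by a second filter that builds the database block by block, guided by a normal approximation to the records still to come. The approximation affects efficiency and leaves the target unchanged. The resulting method
\begin{itemize}
\item estimates the likelihood to any fixed average relative accuracy at a cost nearly linear in $n$, with no smoothness or nondegeneracy assumption on the record law (Theorem~\ref{thm:main});
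\item does so at a cost polynomial in $d$ for the $\ell_2$ mechanism and quasi-polynomial in $d$ for the $\ell_\infty$ mechanism;
\item satisfies finite-sample versions of the consistency, CLT, confidence interval and marginal likelihood theorems, with universal constants (Theorems~\ref{thm:cons}--\ref{thm:evidence}); and
\item permits any resampling scheme for $\theta$ and any adaptive schedule, two extensions that \citet{csa} leave for future work.
\end{itemize}
Consistency holds for every release. The accuracy guarantee is an average over releases drawn from the model, and the final error bounds also depend on the quality of the proposal for $\theta$.

\textbf{Organization.}
Section~\ref{sec:bg} describes the model and the cost of rejection. Section~\ref{sec:main} presents the algorithm and the theorems, and Section~\ref{sec:disc} discusses their limits. Appendix~\ref{app} contains the proofs.

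\textbf{Related Work.}
Among exact methods, \citet{ju} prove geometric ergodicity of data augmentation when the data density is bounded above and below. \citet{xiong} improve the record update and bound its convergence rate for two records. \citet{chang} apply Hamiltonian Monte Carlo to continuous models, analyze the cost of an iteration, and study mixing empirically. \citet{alparslan} use pseudo-marginal and related chains. \citet{crucinio} prove limit theorems for marginal particle methods in general. We know of no published polynomial or quasi-polynomial cost bound for a general record simulator and a pure DP summary of growing dimension.

A second line of work replaces the confidential sum by a Gaussian \citep{bernstein,wang}; see \citet{awan} for recent large-sample theory. This is the approximation that guides our filter. Guiding particles by an approximate likelihood of the future is the idea of the auxiliary particle filter \citep{pitt,guarniero}. Unbiasedness of particle likelihoods is classical \citep{delmoral}, as is nesting one filter inside another \citep{chopin}. Our $L^1$ analysis applies the truncation argument of \citet{chatterjee} at each stage.

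The main step is to show that the Gaussian guide rarely underestimates the true likelihood by much. The closest results we know are the Wasserstein CLTs for bounded vectors of \citet{zhai} and \citet{eldan}, and the R\'enyi CLT of \citet{bobkov}. We need a tail bound for a density ratio that is uniform in the record law and allows very anisotropic noise. We obtain one from Lindeberg's replacement method and repeated halving of a sample, a device familiar from discrepancy theory and kernel thinning \citep{dwivedi}. For the $\ell_\infty$ mechanism we add a Whitney-type decomposition of the cube.

\section{Background}\label{sec:bg}

We work with the model
\[
\theta\sim\pi_0,\qquad x_1,\dots,x_n\mid\theta\overset{iid}{\sim}f(\cdot\mid\theta),\qquad \sdp=\sum_{i=1}^n\xi(x_i)+Z,
\]
where $\xi$ takes values in $\R^d$ and $Z$ is independent noise with density $m$. All spaces are standard Borel. We write $p(s\mid\theta)$ for the likelihood, $p(s)$ for the marginal likelihood, and $\ex_\pi[\varphi]$ for the mean of $\varphi(\theta,x)$ under the posterior $\pi(\theta,x\mid s)$.

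The Euclidean norm is $|\cdot|$ and $\Nor(\mu,\Gamma)$ is a Gaussian law. We identify measures with their densities and write $\nu F=\int F\,d\nu$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. One unit of cost is a simulated record, an evaluation of $\xi$ or of the norm below, a random number, or an operation on real numbers.

\subsection{Differential Privacy}

\begin{definition}[$\epsilon$-DP: \citealp{dwork}]
A mechanism is $\epsilon$-DP if replacing one record changes the probability of any set of outputs by at most a factor $e^\epsilon$.
\end{definition}

\begin{definition}[$K$-Norm Mechanism: \citealp{hardt}]
Let $\|\cdot\|$ be a norm on $\R^d$ with closed unit ball $K$, scaled so that $\xi(x)-\xi(x')\in K$ for all records $x,x'$. The $K$-norm mechanism uses the noise density $m(z)\propto e^{-\epsilon\|z\|}$.
\end{definition}

This mechanism is $\epsilon$-DP by the triangle inequality. The $\ell_1$ norm gives the Laplace mechanism. The $\ell_2$ norm gives the noise of \citet{chaudhuri}, and the $\ell_\infty$ norm gives the mechanism of \citet{steinke}, which \citet{csa} use in their census analysis. For a general norm we take as given coordinates in which $|z|\le\|z\|\le\sqrt d\,|z|$. These exist by John's theorem, and the standard coordinates work for $\ell_1$.

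\subsection{Particle Filters}

A round of DP-PF resamples the previous parameters and perturbs them with a kernel. It then simulates a database for each proposed $\theta$ and accepts it with probability $m(s-\sum_i\xi(x_i))$ divided by the supremum of this quantity over databases. Earlier rounds use smaller privacy budgets, but the last round must use $\epsilon$.

\begin{example}[Cost of Rejection]\label{ex:rej}
Let each record consist of $d$ independent bits with means in $[1/4,3/4]$, let $\xi(x)=x$, and use the $\ell_\infty$ mechanism. Every atom of the sum has probability at most $(2/\sqrt n)^d$. For $s\in[0,n]^d$, some attainable sum is within $\ell_\infty$ distance $1/2$ of $s$. Also,
\[
\sum_{k\in\mathbb Z^d}e^{-\epsilon\|k-s\|_\infty}\le e^{\epsilon/2}\int e^{-\epsilon\|z\|_\infty}\,dz=e^{\epsilon/2}\,d!\,(2/\epsilon)^d .
\]
The acceptance probability is therefore at most $e^\epsilon\{4d/(\epsilon\sqrt n)\}^d$, whatever the proposal for $\theta$. A particle costs $\Omega(n^{1+d/2})$ records in expectation for fixed $d$, and at least $e^{-\epsilon}2^dn$ records whenever $d\le\epsilon\sqrt n/8$.
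\end{example}

\section{Look-Ahead Particle Filter for Differential Privacy}\label{sec:main}

We keep the resampling and perturbation of $\theta$ and change how the database is generated. A partial database is scored by how plausibly the remaining records and the noise could make up the difference from $s$. This score is broad at first and sharpens as records are added, so it plays the role of a tempering schedule.

\subsection{Algorithm}

We assume the following:
\begin{enumerate}
\item[A.1] the prior and the perturbation kernels can be sampled and evaluated;
\item[A.2] a record can be simulated from $f(\cdot\mid\theta)$, and $\xi$ can be evaluated;
\item[A.3] the release comes from a $K$-norm mechanism whose norm can be evaluated.
\end{enumerate}

Fix $\theta$. The number of records still missing after stage $t$ is $k_t$, where
\[
k_0=n,\qquad k_t=k_{t-1}-\lceil k_{t-1}/(32d)\rceil .
\]
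It reaches zero at a stage $T\le1+32d\log n$. From $2dn$ pilot records with statistics $\xi_i$, compute their mean $\hat\mu$ and
\[
\hat\Sigma=\frac1{2dn}\sum_{i=1}^{dn}(\xi_{2i}-\xi_{2i-1})(\xi_{2i}-\xi_{2i-1})^\top .
\]
Given a finite list $\mathcal R$ of positive semidefinite matrices, the \emph{look-ahead density} is
\begin{equation}\label{eq:look}
\hat\psi_t=\Nor(k_t\hat\mu,k_t\hat\Sigma)*\hat m,\qquad \hat m=\frac1{|\mathcal R|}\sum_{R\in\mathcal R}m*\Nor(0,R).
\end{equation}
Lemma~\ref{lem:noise} constructs $\mathcal R$. Except in the $\ell_\infty$ case, it is a single multiple of the identity.

An \emph{evaluation} of $\hat\psi_t(y)$ is a positive number, computed with fresh randomness, that is within a factor two of $\hat\psi_t(y)$ with probability at least $1-\delta$. Each term of \eqref{eq:look} is a log-concave integral, so it can be evaluated in polynomial time (Appendix~\ref{app:main}).

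\begin{algorithm}[t]
\caption{Record Filter}\label{alg:rec}
\begin{algorithmic}[1]
\Statex \textbf{Input:} parameter $\theta$, release $s$, number of particles $M$, list $\mathcal R$, failure probability $\delta$
\State Compute $\hat\mu,\hat\Sigma$. Start $M$ empty databases $x_0^j$, with $\omega_0^j=h_0^j=1$ and $\hat p_0=1$.
\For{$t=1,\dots,T$}
\For{$j=1,\dots,M$ independently}
\State \textbf{[Resampling]} Draw $i$ with probability proportional to $\omega_{t-1}^ih_{t-1}^i$.
\State \textbf{[Propagation]} Append $k_{t-1}-k_t$ draws from $f(\cdot\mid\theta)$ to $x_{t-1}^i$ to get $x_t^j$.
\State Let $y_t^j$ be $s$ minus the sum of $\xi$ over $x_t^j$.
\State \textbf{[Reweighting]} Set $\omega_t^j=\hat p_{t-1}/h_{t-1}^i$.
\State Let $h_t^j$ be an evaluation of $\hat\psi_t(y_t^j)$ if $t<T$, and let $h_T^j=m(y_T^j)$.
\EndFor
\State Set $\hat p_t=M^{-1}\sum_j\omega_t^jh_t^j$.
\EndFor
\Statex \textbf{Output:} $\hat p=\hat p_T$ and one database $x=x_T^j$, drawn with probability proportional to $\omega_T^jh_T^j$
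\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rec} returns a database and an estimate of the likelihood. The normalizing constant of $m$ is a common factor that does not affect posterior estimates, and we treat it as known. For $\eta\in(0,1)$, put
\begin{equation}\label{eq:a}
L=\log\frac{3d\log(3n)}{\eta},\qquad
a=\begin{cases}
L+\epsilon^2L&\text{for the $\ell_2$ norm},\\
L+\epsilon^2L^2&\text{for the $\ell_\infty$ norm},\\
L+d\log(2+\epsilon L)&\text{for an arbitrary norm}.
\end{cases}
\end{equation}

\begin{theorem}[Accuracy and Cost]\label{thm:main}
For every $\theta$, $s$ and choice of tuning parameters, Algorithm~\ref{alg:rec} satisfies
\begin{equation}\label{eq:proper}
\ex[\hat p\,\varphi(x)]=p(s\mid\theta)\,\ex_\pi[\varphi\mid\theta]\qquad\text{for all }\varphi\ge0 .
\end{equation}
There are $M$, $\mathcal R$ and $\delta$, depending only on $n,d,\epsilon,\eta$ and the norm, for which the cost is at most $ne^{Ca}$ and, for every data model and every $\theta$,
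\begin{equation}\label{eq:L1}
\int_{\R^d}\ex\left|\frac{\hat p}{p(s\mid\theta)}-1\right|p(s\mid\theta)\,ds\le\eta .
\end{equation}
\end{theorem}

For the $\ell_2$ mechanism the cost is $n\{3d\log(3n)/\eta\}^{C(1+\epsilon^2)}$. For the $\ell_\infty$ mechanism it is quasi-polynomial in $d$, and polynomial when $\epsilon^2L$ is bounded. For any norm and fixed $d,\epsilon,\eta$, it is $O(n\log^Cn)$ with an exponent that does not depend on $d$. This is optimal up to logarithms for a method that outputs $n$ records, and it should be compared with Example~\ref{ex:rej}.

Algorithm~\ref{alg:outer} places the record filter inside the rounds for $\theta$. From now on we condition on all rounds before the last, and $g$ denotes the final proposal density.

\begin{algorithm}[t]
\caption{Look-Ahead Particle Filter}\label{alg:outer}
\begin{algorithmic}[1]
\Statex \textbf{Input:} release $s$, number of particles $N$, any schedule of budgets ending at $\epsilon$
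\For{each round}
\State \textbf{[Resampling]} Form a density $g$, positive wherever $\pi_0$ is, from the earlier rounds.
\Statex \hspace{3em} (For example, use $\pi_0$ at first, then a mixture of kernels at resampled particles.)
\State \textbf{[Propagation]} Independently for $i\le N$, draw $\theta_i\sim g$ and get $(\hat p^{(i)},x^{(i)})$ from Algorithm~\ref{alg:rec}.
\State \textbf{[Reweighting]} Set $\tilde w_i=\pi_0(\theta_i)\hat p^{(i)}/g(\theta_i)$ and $\mathbf w_i=\tilde w_i/\sum_j\tilde w_j$.
\EndFor
\Statex \textbf{Output:} $\hat\ex[\varphi]=\sum_i\mathbf w_i\varphi(\theta_i,x^{(i)})$ from the last round
\end{algorithmic}
\end{algorithm}

Our benchmark is the \emph{ideal sampler}, which draws $\theta\sim g$, draws $x$ exactly from $\pi(x\mid\theta,s)$, and uses the weight $w(\theta)=\pi(\theta\mid s)/g(\theta)$. Let $\chi=\ex_g[w^2]$, so that $N/\chi$ is its effective sample size. The distance from this benchmark is measured by
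\[
\err(s)=\int\pi(\theta\mid s)\,\ex\left|\frac{\hat p}{p(s\mid\theta)}-1\right|d\theta .
\]
With the tuning of Theorem~\ref{thm:main} and a release drawn from the model, Fubini's theorem and Markov's inequality give
\begin{equation}\label{eq:typ}
\ex[\err(\sdp)]\le\eta,\qquad \Pr\{\err(\sdp)>\eta/\gamma\}\le\gamma\quad\text{for all }\gamma>0.
\end{equation}
The exceptional releases do not depend on $g$ or $\varphi$.

\subsection{Consistency}

\begin{theorem}[Consistency]\label{thm:cons}
Fix any release $s$ and any tuning of Algorithm~\ref{alg:rec}.
\begin{enumerate}
\item If $g$ is fixed and $\ex_\pi|\varphi|<\infty$, then $\hat\ex[\varphi]\to\ex_\pi[\varphi]$ almost surely as $N\to\infty$.
\item For every $N$, every $g$ and every $\varphi$ with values in $[0,1]$,
\[
\ex\big|\hat\ex[\varphi]-\ex_\pi[\varphi]\big|\le2\sqrt{\chi/N}+3\err(s).
\]
\end{enumerate}
\end{theorem}

The first part shows that the normal approximation causes no asymptotic bias. By the second part and \eqref{eq:typ}, a mean absolute error $\beta$ is reached on a fraction $1-\gamma$ of releases with $O(\chi/\beta^2)$ particles, each of cost $ne^{Ca}$, where $\eta=\beta\gamma/6$.

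\subsection{Central Limit Theorem}

The asymptotic variance of the ideal sampler is $V=\ex_\pi[w(\theta)(\varphi-\ex_\pi[\varphi])^2]$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Central Limit Theorem with a Uniform Rate]\label{thm:clt}
Suppose that $0\le\varphi\le1$, $w\le B$, $V>0$ and $\err(s)\le N^{-3/2}$. With $u=B/\sqrt{NV}$,
\[
\sup_{z\in\R}\Big|\Pr\Big\{\sqrt{N/V}\,\big(\hat\ex[\varphi]-\ex_\pi[\varphi]\big)\le z\Big\}-\Phi(z)\Big|\le Cu\log(2+1/u).
\]
\end{theorem}

The condition on $\err(s)$ holds with probability at least $1-\gamma$ if $\eta=\gamma N^{-3/2}$. The bound is then of order $N^{-1/2}\log N$. The database size, the dimension, the privacy budget and the model enter it only through $B$ and $V$.

\begin{remark}
Given $g$, the final particles are independent. Earlier rounds therefore contribute no additional variance terms, and they may use systematic resampling, adaptive kernels or adaptive tempering.
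\end{remark}

\subsection{Monte Carlo Standard Errors and Confidence Intervals}

\begin{theorem}[Confidence Interval]\label{thm:ci}
Let $\hat V=N\sum_i\mathbf w_i^2\{\varphi(\theta_i,x^{(i)})-\hat\ex[\varphi]\}^2$. Theorem~\ref{thm:clt} remains true with $\sqrt{N/V}$ replaced by $\sqrt{N/\hat V}$. Hence the coverage of $\ex_\pi[\varphi]$ by the interval
\[
\hat\ex[\varphi]\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat V/N}
\]
differs from $1-\alpha$ by at most $Cu\log(2+1/u)$.
\end{theorem}

\subsection{Marginal Likelihood}

\begin{theorem}[Marginal Likelihood]\label{thm:evidence}
For every $s$ and $N$, the estimate $\hat p(s)=N^{-1}\sum_i\tilde w_i$ is unbiased for $p(s)$, and $\ex|\hat p(s)/p(s)-1|\le\sqrt{\chi/N}+\err(s)$.
\end{theorem}

\section{Discussion and Directions for Future Work}\label{sec:disc}

For $K$-norm releases of sums, integrating out the confidential records costs nearly linear time in $n$. For the $\ell_2$ and $\ell_\infty$ mechanisms it also avoids an exponential cost in $d$. The reason is that the privacy noise hides most of the non-Gaussian structure of the sum, even when the record law is discrete, skewed or nearly degenerate.

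The guarantees have limits. They do not bound $\chi$ or $B$, so finding a good proposal for $\theta$ remains as hard as it would be with a known likelihood. A release that is atypical for the model still gives consistent estimates, but \eqref{eq:typ} does not control its error. We have not optimized the constant in the exponent, which is large in our proof, and we report no experiments.

Several questions remain. We do not know whether the $\ell_\infty$ cost can be made polynomial at every fixed $\epsilon$. Our bound for the Laplace mechanism is still exponential in $d$. Objective perturbation, which DP-PF handles, is not a translation family in $s$ and needs a different analysis.

\appendix
\section{Proofs and Technical Details}\label{app}

Until Appendix~\ref{app:outer}, $\theta$ is fixed, and $\mu$ and $\Sigma$ are the mean and covariance of $\xi(x_1)$. By convexity, $\xi(x_1)-\mu\in K$. Let $\psi_t$ be the density of $Z$ plus the statistics of $k_t$ independent records, so that $\psi_0=p(\cdot\mid\theta)$ and $\psi_T=m$. When considering stage $t$, we let $S$ be a sum over $k_t$ records and $\Delta$ a sum over $k_{t-1}-k_t$ records. The variables $S$, $\Delta$, $Z$ and the pilot are independent.

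\subsection{Properties of the Record Filter}

For a function $H\ge0$ of a partial database, put $Q_t(H)=M^{-1}\sum_j\omega_t^jH(x_t^j)$. Let $\bar H$ be $H$ with its last block integrated out. Given the pilot and everything before stage $t$, the summands of $Q_t(H)$ are i.i.d.\ with mean
\begin{equation}\label{eq:mart}
\sum_i\frac{\omega_{t-1}^ih_{t-1}^i}{M\hat p_{t-1}}\cdot\frac{\hat p_{t-1}}{h_{t-1}^i}\,\bar H(x_{t-1}^i)=Q_{t-1}(\bar H).
\end{equation}
By induction, and conditionally on the pilot,
\begin{equation}\label{eq:unb}
\ex Q_t(H)=\ex H(x_1,\dots,x_{n-k_t}).
\end{equation}
Taking $t=T$ and $H(x)=m(s-\sum_i\xi(x_i))\varphi(x)$ proves \eqref{eq:proper}.

The next lemma shows that only underestimation by the look-ahead needs to be controlled.

\begin{lemma}\label{lem:smc}
For $A>0$, let $\beta_t=\Pr\{\psi_t(S+Z)>A\hat\psi_{t-1}(\Delta+S+Z)\}$. Then
\[
\int\ex|\hat p-p(s\mid\theta)|\,ds\le2T\sqrt{A/M}+2\sum_{t=1}^T\beta_t+2MT\delta .
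\]
\end{lemma}

\begin{proof}
First suppose that every evaluation is within a factor two of its target. We may set $h_0^j=\hat p_0=\hat\psi_0(s)$, since this changes nothing later. Let $U_t=M^{-1}\sum_j\omega_t^j\psi_t(y_t^j)$ and $U_0=p(s\mid\theta)$. By \eqref{eq:mart}, $(U_t)$ is a martingale, and $U_T=\hat p$.

Call particle $j$, with parent $i$, bad if $\psi_t(y_t^j)>A\hat\psi_{t-1}(y_{t-1}^i)$. Split $U_t$ into its bad and good summands, and center each part given the past. By \eqref{eq:unb} and a translation of $s$, the expectation of the bad part integrates to $\beta_t$. This part therefore contributes at most $2\beta_t$ to $\int\ex|U_t-U_{t-1}|\,ds$.

A good summand is at most $2A\hat p_{t-1}$, so the good part has conditional variance at most $2A\hat p_{t-1}U_{t-1}/M$. Both $\psi_{t-1}$ and $\hat\psi_{t-1}$ are probability densities. Hence \eqref{eq:unb} gives
\[
\int\ex U_{t-1}\,ds=1,\qquad\int\ex\hat p_{t-1}\,ds\le2 .
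\]
By the Cauchy--Schwarz inequality, the good part contributes at most $2\sqrt{A/M}$. Summing over $t$ gives the first two terms.

In general, couple the run with one in which each evaluation is clipped to within a factor two of its target, and call the latter's output $\hat p'$. The runs agree with probability at least $1-MT\delta$. Both outputs are nonnegative with mean $p=p(s\mid\theta)$, so
\[
\ex|\hat p-p|=2\ex(p-\hat p)_+\le\ex|\hat p'-p|+2MT\delta\,p .
\]
Integrating over $s$ completes the proof.
\end{proof}

\subsection{Gaussian Comparison for Sums of Records}\label{app:gauss}

Here the noise is $\Nor(\zeta,D)$, with $D$ positive definite. In this subsection and the next, $L$ is any number with $L\ge\log(3d)$. Define the Kolmogorov widths of $K$ relative to $D$, and their sum of squares, by
\[
\rho_j(D)=\min_{\dim H=j}\ \max_{v\in K}\operatorname{dist}(D^{-1/2}v,H),\qquad\Lambda(D)=\sum_{j=0}^{d-1}\rho_j(D)^2,
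\]
where $H$ ranges over linear subspaces. The widths decrease in $j$, with $\rho_0=\max_{v\in K}|D^{-1/2}v|$ and $\rho_d=0$. They scale linearly with $K$. They do not increase if $D$ is replaced by $\Gamma\succeq D$, because $\Gamma^{-1/2}D^{1/2}$ is a contraction.

\begin{lemma}\label{lem:lev}
\begin{enumerate}
\item If $\nu$ is a finite measure on $K$ and $\Xi=\int vv^\top d\nu$, then
\[
\int\{v^\top(D+\Xi)^{-1}v\}^2\,d\nu\le8\Lambda(D).
\]
\item If $\rho_0(D)\le1$, any $v_1,\dots,v_k\in K$ can be ordered so that the numbers $\lambda_i=v_i^\top(D+\sum_{j<i}v_jv_j^\top)^{-1}v_i$ satisfy $\sum_i\lambda_i^2\le32\Lambda(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Change coordinates so that $D=I$, and call $v^\top(I+\Xi)^{-1}v$ the leverage of $v$. The matrix $\Xi(I+\Xi)^{-1}$ is at most $I$ and at most $\Xi$. Split its trace over an optimal $j$-dimensional subspace and the orthogonal complement to get
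\begin{equation}\label{eq:lev}
\int v^\top(I+\Xi)^{-1}v\,d\nu\le j+\nu(K)\rho_j^2 .
\end{equation}
For $u>0$, let $j(u)=\#\{j:\rho_j^2>u\}$. Then $\rho_{j(u)}^2\le u$ and $\int_0^\infty j(u)\,du=\Lambda$. Let $\nu_u$ be the mass of the vectors with leverage above $2u$. Restricting $\nu$ to these vectors only increases their leverages, so \eqref{eq:lev} gives $2u\nu_u\le j(u)+u\nu_u$. The integral in the first claim is therefore $\int_0^\infty8u\nu_u\,du\le8\Lambda$.

For the second claim, order the vectors from last to first. When $i$ vectors remain, put in position $i$ one with the smallest leverage $\lambda_i'$ for the counting measure on those $i$ vectors. By \eqref{eq:lev}, $\lambda_i'\le j(u)/i+u$. So at most $j(u)/u$ indices have $\lambda_i'>2u$, and $\sum_i(\lambda_i')^2\le8\Lambda$. Since $\lambda_i\le1$, the Sherman--Morrison formula gives $\lambda_i'=\lambda_i/(1+\lambda_i)\ge\lambda_i/2$.
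\end{proof}

\begin{lemma}[Random Signs]\label{lem:sign}
Let $\rho_0(D)\le1$, $\Gamma\succeq D$, $0<\varsigma\le1$ and $v_1,\dots,v_k\in\varsigma K$. For independent uniform signs $\varepsilon_i$,
\[
\operatorname{Law}\Big(\sum_i\varepsilon_iv_i\Big)*\Nor(0,\Gamma)\le e^{C\varsigma^2\Lambda(D)}\,\Nor\Big(0,\Gamma+\sum_iv_iv_i^\top\Big)
\]
pointwise.
\end{lemma}

\begin{proof}
Consider one vector $v$, and put $\lambda=v^\top\Gamma^{-1}v\le1$ and $u=v^\top\Gamma^{-1}y$. At the point $y$,
\[
\frac{\Nor(v,\Gamma)+\Nor(-v,\Gamma)}{2\,\Nor(0,\Gamma+vv^\top)}=\sqrt{1+\lambda}\,e^{-\lambda/2}\exp\Big\{\log\cosh u-\frac{u^2}{2(1+\lambda)}\Big\}.
\]
The prefactor is at most one. The expression in braces is maximized where $\tanh u=u/(1+\lambda)$, which forces $|u|\le2$. On that interval $\log\cosh u\le u^2/2-cu^4$. The maximum is thus at most $\sup_u(\lambda u^2/2-cu^4)\le C\lambda^2$. Convolution preserves pointwise inequalities, so we may absorb the vectors one at a time in the order of Lemma~\ref{lem:lev}, applied to $\varsigma K$ and $\Gamma$.
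\end{proof}

We use two published inequalities. If $X_i$ are independent centered vectors in a Euclidean space with $|X_i|\le b$, Talagrand's inequality \citep{klein} gives, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:tal}
\Big|\sum_iX_i\Big|\le C\Big\{\Big(\sum_i\ex|X_i|^2\Big)^{1/2}+\Big(L\sup_{|h|=1}\sum_i\ex\langle h,X_i\rangle^2\Big)^{1/2}+bL\Big\}.
\end{equation}
If $X_i$ are independent centered symmetric $d\times d$ matrices with $\|X_i\|_\op\le b$ and $\|\sum_i\ex X_i^2\|_\op\le v$, the matrix Bernstein inequality \citep{tropp} gives $\|\sum_iX_i\|_\op\le C(\sqrt{vL}+bL)$ with probability at least $1-2de^{-L}$.

\begin{lemma}[Random Covariances]\label{lem:cov}
There is a universal $c_0\in(0,1/30]$ with the following property. Suppose $\rho_0(D)^2\le c_0/L$ and $0<\varsigma\le1$. Let $v_i$ be independent random vectors in $\varsigma K$, let $\Xi=\sum_iv_iv_i^\top$, and let $\Gamma\succeq D+\ex\Xi$. With probability at least $1-3de^{-L}$, the matrix $E=\Gamma^{-1/2}(\Xi-\ex\Xi)\Gamma^{-1/2}$ satisfies
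\[
\|E\|_\op\le\varsigma/20,\qquad\|E\|_F^2\le C\varsigma^2\{\Lambda(D)+1\}.
\]
\end{lemma}

\begin{proof}
Put $\tilde v_i=\Gamma^{-1/2}v_i$ and $b=\varsigma^2c_0/L$. Then $|\tilde v_i|^2\le b$ and $\sum_i\ex\tilde v_i\tilde v_i^\top\preceq I$. Matrix Bernstein applies with $v=b$ and gives the first bound when $c_0$ is small.

For the second bound, use \eqref{eq:tal} in the Frobenius norm. The centered summands have norm at most $2b$. Lemma~\ref{lem:lev}, applied to the sum of the laws of the $v_i$, gives $\sum_i\ex|\tilde v_i|^4\le8\varsigma^2\Lambda(D)$. Finally, if $\|H\|_F=1$, then $\sum_i\ex(\tilde v_i^\top H\tilde v_i)^2\le b\sum_i\ex|H\tilde v_i|^2\le b$.
\end{proof}

We compare Gaussians through R\'enyi divergence, as is usual in DP \citep{mironov}. Let $\alpha\ge2$, and let $E$ be symmetric with eigenvalues $e_j$ satisfying $\alpha|e_j|\le1/2$. The divergence of order $\alpha$ of $\Nor(h,I+E)$ from $\Nor(0,I)$ equals
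\[
\frac\alpha2h^\top\{I-(\alpha-1)E\}^{-1}h-\sum_j\frac{\log\{1-(\alpha-1)e_j\}+(\alpha-1)\log(1+e_j)}{2(\alpha-1)} .
\]
Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, this is at most $\alpha(|h|^2+\|E\|_F^2)$. H\"older's inequality gives, for $0\le F\le1$,
\begin{equation}\label{eq:renyi}
\Nor(h,I+E)F\le e^{\alpha(|h|^2+\|E\|_F^2)}\{\Nor(0,I)F\}^{1-1/\alpha}.
\end{equation}

\begin{proposition}\label{prop:comp}
Fix a stage $t$, and suppose $\rho_0(D)^2\le c_0/L$. On an extension of the probability space there is an event $G_D$, determined by the records, the pilot and auxiliary randomness, with $\Pr(G_D^c)\le Cd^2e^{-L}$ and the following property. For every $\zeta\in\R^d$ and every $F:\R^d\to[0,1]$, which may depend on $\Delta$ and the pilot,
\[
\ex\big[\one_{G_D}\,\Nor(\Delta+S+\zeta,D)F\big]\le e^{C\{\Lambda(D)+L\}}\Big\{\ex\,\Nor(k_{t-1}\hat\mu+\zeta,\ k_{t-1}\hat\Sigma+D)F\Big\}^{1/4}.
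\]
\end{proposition}

\begin{proof}
Write $k=k_t$, $k^+=k_{t-1}$, $\Lambda=\Lambda(D)$ and $J=\lceil\log_2(32d)\rceil$.

\emph{Step 1. Halving.}
Let generation $J$ consist of $2^Jk$ independent copies of $\xi(x_1)$. To obtain generation $l-1$, split generation $l$ into consecutive pairs and keep one member of each pair by a fair coin. Every generation is an i.i.d.\ sample. Let $S_l$ be $2^{-l}$ times the sum of generation $l$. We may take $S=S_0$, and
\[
S_{l-1}=S_l+\sum_i\varepsilon_{li}v_{li},
\]
where $v_{li}\in2^{-l}K$ is $2^{-l}$ times the difference within pair $i$. The signs $\varepsilon_{li}$ are independent and uniform given generations $l,\dots,J$.

The matrix $\Xi_l=\sum_iv_{li}v_{li}^\top$ has mean $2^{-l}k\Sigma$. Put $\Gamma_l=D+(1-2^{-l})k\Sigma$, so that $\Gamma_l=\Gamma_{l-1}+\ex\Xi_l$. Let $G_l$ be the event of Lemma~\ref{lem:cov} for $\Xi_l$, $\Gamma_l$ and $\varsigma=2^{-l}$.

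\emph{Step 2. The block and the pilot.}
Put $\Gamma=D+k^+\Sigma$ and $\hat\Gamma=D+k^+\hat\Sigma$. The covariance of $\Delta+S_J$ is
\[
\Gamma-\Gamma_J=(k^+-k+2^{-J}k)\Sigma\preceq\Big(1+\frac{k^+}{16d}\Big)\Sigma .
\]
Since $\tr(D^{-1}\Sigma)\le\rho_0^2$ and $\tr(\Gamma^{-1}k^+\Sigma)\le d$,
\begin{equation}\label{eq:trace}
\tr\{\Gamma^{-1}(\Gamma-\Gamma_J)\}\le\tfrac1{30}+\tfrac1{16}<\tfrac1{10}.
\end{equation}
The vector $h=\Gamma^{-1/2}(\Delta+S_J-k^+\hat\mu)$ is a sum of independent centered vectors of length at most $\rho_0$. Its total variance is at most $1/10+1/2$. By \eqref{eq:tal}, $|h|^2\le CL$ with probability at least $1-e^{-L}$. Let $G_*$ be the intersection of this event with the event of Lemma~\ref{lem:cov} for $k^+\hat\Sigma$, $\Gamma$ and $\varsigma=1$. Then $G_D=G_*\cap G_1\cap\dots\cap G_J$ has the claimed probability.

\emph{Step 3. Replacement.}
Define
\[
\Psi_l=\ex\big[\one_{G_*\cap G_{l+1}\cap\dots\cap G_J}\,\Nor(\Delta+S_l+\zeta,\Gamma_l)F\big].
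\]
Our goal is to bound $\Psi_0$. In $\Psi_{l-1}$, condition on $\Delta$, the pilot and generations $l,\dots,J$. This fixes $F$ and the indicator. Lemma~\ref{lem:sign} replaces the average of $\Nor(S_{l-1},\Gamma_{l-1})$ over the signs by $\Nor(S_l,\Gamma_{l-1}+\Xi_l)$, at the price of a factor $\exp(C4^{-l}\Lambda)$. On $G_l$, inequality \eqref{eq:renyi} with $\alpha=2^{l+1}$ replaces this covariance by $\Gamma_l$. Dropping the indicator of $G_l$ and applying Jensen's inequality yields
\[
\Psi_{l-1}\le e^{C2^{-l}(\Lambda+1)}\,\Psi_l^{\,1-2^{-l-1}}.
\]
The product of the exponents is at least $1/2$, and $\Psi_J\le1$. Hence $\Psi_0\le e^{C(\Lambda+1)}\Psi_J^{1/2}$.

Finally, use coordinates in which $\Gamma=I$. On $G_*$, \eqref{eq:trace} and Lemma~\ref{lem:cov} give
\[
\hat\Gamma\succeq0.95I,\qquad\|\Gamma_J-\hat\Gamma\|_\op\le0.15,\qquad\|\Gamma_J-\hat\Gamma\|_F^2\le C(\Lambda+1).
\]
After whitening by $\hat\Gamma$, inequality \eqref{eq:renyi} applies with $\alpha=2$. With Jensen's inequality it gives
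\[
\Psi_J\le e^{C(\Lambda+L)}\{\ex\,\Nor(k^+\hat\mu+\zeta,\hat\Gamma)F\}^{1/2}.\qedhere
\]
\end{proof}

\subsection{Gaussian Mixtures for \boldmath$K$-Norm Noise}

We now cover the privacy noise by Gaussians to which Proposition~\ref{prop:comp} applies. Here $a$ is defined from $L$ as in \eqref{eq:a}.

\begin{lemma}\label{lem:noise}
There is a measure $\Pi$ on pairs $(\zeta,D)$, of total mass at most $e^{Ca}$, such that $\tilde m=\int\Nor(\zeta,D)\,d\Pi$ has the following properties.
\begin{enumerate}
\item $\rho_0(D)^2\le c_0/L$ and $\Lambda(D)\le Ca$ for $\Pi$-almost every $(\zeta,D)$.
\item $\int(m-\tilde m)_+\le3e^{-L}$.
\item For every $q\ge1$ there is an explicit list $\mathcal R$, with $|\mathcal R|\le e^{Cqa}$, for which the density $\hat m$ in \eqref{eq:look} satisfies $\int(\tilde m-e^{Cqa}\hat m)_+\le e^{-qa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first two cases, put $\tau^2=L/c_0$ and $\mathcal R=\{\tau^2I\}$.

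\emph{Arbitrary norm.}
Let $Y\sim\Nor(0,I)$. The triangle inequality gives $\hat m\ge m\,\ex e^{-\epsilon\tau\|Y\|}$. Change the law of $Y$ to $\Nor(0,\sigma^2I)$ with $\sigma=1/(1+\epsilon\tau)$, and apply Jensen's inequality. The relative entropy is at most $d\log(1/\sigma)$, and the mean of $\|Y\|$ under the new law is at most $\sigma d$. Hence $m\le\{e(1+\epsilon\tau)\}^d\hat m$. Take $\Pi$ to be $\{e(1+\epsilon\tau)\}^d$ times the law of $(Z,\tau^2I)$. Every width is at most $1/\tau$, so $\Lambda\le d$ and all claims follow.

\emph{The $\ell_2$ norm.}
We use a Gaussian scale mixture \citep{andrews}. The identity
\[
e^{-\epsilon|z|}\propto\int_0^\infty v^{-1/2}e^{-\epsilon^2v/2-|z|^2/(2v)}\,dv
\]
shows that $m=\ex\,\Nor(0,vI)$, where $U=\epsilon^2v/2$ has the Gamma law with shape $\alpha=(d+1)/2$. Since $\Pr(U\le u)\le(eu/\alpha)^\alpha$, we have $U\ge\alpha e^{-1-L/\alpha}$ with probability at least $1-e^{-L}$. On this event,
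\[
\frac d2\log(1+\tau^2/v)\le a':=L+e\epsilon^2\tau^2/2\le Ca .
\]
With $D=(v+\tau^2)I$, it follows that $\Nor(0,vI)\le e^{a'}\Nor(0,D)$ and $\Lambda(D)=d/(v+\tau^2)\le2a'$. Take $\Pi$ to be $e^{a'}$ times the law of $(0,D)$ restricted to this event. Then $\tilde m\le e^{a'}\hat m$, and all claims follow.

\emph{The $\ell_\infty$ norm.}
The noise is uniform on a cube of random radius. We give each coordinate a Gaussian component whose standard deviation grows with its distance from the boundary.

Let $\one_r$ be the indicator of $[-r,r]$, taken to be zero for $r\le0$. Let $\phi_\sigma$ be the $\Nor(0,\sigma^2)$ density. Then
\[
m=m(0)\int_0^\infty\epsilon e^{-\epsilon r}\,\one_r^{\otimes d}\,dr,
\]
and $\epsilon r$ has the Gamma law with shape $d+1$ in this mixture. The set
\[
\mathcal I=\{r>0:\ d/8-L\le\epsilon r\le4(d+L)\}
\]
carries all but $2e^{-L}$ of the mass. Indeed, the upper tail is at most $2^{d+1}e^{-2(d+L)}$. The lower tail is empty unless $d>8L$, and is then at most $(e/8)^{d+1}$.

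We choose a large universal $C_2$ and afterwards a large universal $C_1\ge2$. Put
\[
b=\sqrt{C_2L}\ge2,\qquad r_*=C_1a/\epsilon,\qquad\kappa=r_*+4(d+L)/\epsilon,\qquad\sigma_l=2^{l-1}r_*/b\quad(l\ge0).
\]
Fix $r\in\mathcal I$, and let $r'=r+r_*$ and $r_l=r'-b\sigma_l$. Then $d/r'\le8\epsilon$ and $r'\le\kappa\le32r'$. At most $CL$ levels have $r_l>0$, with $C$ independent of $C_1$ and $C_2$. Define
\[
h_l=\one_{r_l}*\phi_{\sigma_l},\qquad
e_l=(1-\one_{r_l})(\one_{r_{l+1}}*\phi_{\sqrt3\sigma_l}),\qquad
g_l=\one_{r_l}-\one_{r_{l+1}}*\phi_{\sqrt3\sigma_l}+e_l .
\]
All three are nonnegative. We have $\int e_l\le2\sigma_l$, so $\int g_l\le3b\sigma_l$. Because $\sigma_{l+1}=2\sigma_l$, the following sum telescopes:
\[
u_r:=\sum_lg_l*\phi_{\sigma_l}=h_0+\sum_le_l*\phi_{\sigma_l}.
\]
Thus $u_r$ is a Gaussian mixture with mass at least $2r_0\ge r'$. We claim that
\begin{equation}\label{eq:sandwich}
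\Big(1-\frac1{2d}\Big)\one_r\le u_r\le\one_{r'}+e^{-2L}\,\one_{r'}*\phi_\kappa .
\end{equation}

The lower bound holds because $r_0=r+b\sigma_0$, so $h_0\ge1-2e^{-b^2/2}$ on $[-r,r]$. For the upper bound, $u_r-\one_{r'}$ is at most the sum of $h_0(1-\one_{r'})$ and the terms $e_l*\phi_{\sigma_l}$. Each nonzero term is at most $e^{-b^2/6}$. Each is also at most some $h_l$ with $r_l>0$, and hence with $\sigma_l\le r'/2$. Write $y=(|x|-r')_+$. Such an $h_l$ satisfies $h_l(x)\le\exp\{-2(y/r')^2\}$. Taking the geometric mean of the two bounds gives
\[
u_r(x)-\one_{r'}(x)\le CLe^{-b^2/12}e^{-(y/r')^2}.
\]
On the other hand, a subinterval of $[-r',r']$ of length $r'$ lies within distance $y+r'$ of $x$. Since $r'\le\kappa\le32r'$, this gives $\one_{r'}*\phi_\kappa(x)\ge ce^{-(y/r')^2}$. So \eqref{eq:sandwich} holds for large $C_2$.

Let $\Pi_0$ be the mixing measure of $m_0=2m(0)\int_{\mathcal I}\epsilon e^{-\epsilon r}u_r^{\otimes d}\,dr$. Let $P_I$ be the projection onto the coordinates in $I$. Multiplying out \eqref{eq:sandwich} gives $\int(m-m_0)_+\le2e^{-L}$ and
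\begin{equation}\label{eq:leak}
m_0\le2e^{C_1a}\sum_{I\subseteq\{1,\dots,d\}}e^{-2L|I|}\,m*\Nor(0,\kappa^2P_I).
\end{equation}
As $de^{-2L}\le e^{-L}/3$, the mass of $\Pi_0$ is at most $3e^{C_1a}$.

Normalize $\Pi_0$ and condition on $r$. The matrix $D$ is diagonal with independent entries, each equal to $\sigma_l^2$ with probability at most $3b\sigma_l/r'$. The number $n_l$ of entries equal to $\sigma_l^2$ is binomial with mean at most $12\cdot2^lC_1a$. Chernoff's bound gives $\Pr(n_l\ge x)\le2^{-x}$ for $x\ge6\ex n_l$. So the condition
\[
n_l\le72\cdot2^lC_1a\quad\text{for all }l
\]
fails on a set of $\Pi_0$-mass at most $6e^{C_1a}2^{-72C_1a}\le e^{-L}$. Let $\Pi$ be $\Pi_0$ with this set removed. This proves the second claim.

On the remaining set, $\sigma_0=C_1a/(2b\epsilon)$ and $a\ge\epsilon^2L^2$ give
\[
\rho_0(D)^2=\sum_l\frac{n_l}{\sigma_l^2}\le\frac{576\,b^2\epsilon^2}{C_1a}\le\frac{576\,C_2}{C_1L}\le\frac{c_0}L
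\]
for large $C_1$. Sort the diagonal entries as $D_{(1)}\le\dots\le D_{(d)}$. Using the span of the first $j$ sorted coordinates gives $\rho_j^2\le\sum_{i>j}1/D_{(i)}$. Therefore
\[
\Lambda(D)\le\sum_i\frac i{D_{(i)}}\le\sum_l\frac{n_l(n_0+\dots+n_l)}{\sigma_l^2}\le CL\,b^2\epsilon^2\le Ca .
\]
This proves the first claim.

For the third, let $j=\lceil(q+C_1)a/L\rceil$ and $\mathcal R=\{\kappa^2P_I:|I|\le j\}$. Then $|\mathcal R|\le(d+1)^j\le e^{Cqa}$. The terms of \eqref{eq:leak} with $|I|\le j$ sum to at most $2e^{C_1a}|\mathcal R|\hat m$. The other terms have mass at most $2e^{C_1a}\sum_{i>j}(e^{-L}/3)^i\le e^{-qa}$.
\end{proof}

\subsection{Accuracy and Cost of the Record Filter}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have already proved \eqref{eq:proper}. Replace $L$ in \eqref{eq:a} by $C_0L$, where $C_0$ is a large universal constant. This changes $a$ by at most a constant factor.

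\emph{Accuracy.}
Fix a stage $t$ and put $F(y)=\one\{\psi_t(y-\Delta)>A\hat\psi_{t-1}(y)\}$. Then
\[
\hat\psi_{t-1}F\le1/A,\qquad\beta_t=\int\ex F(\Delta+S+z)\,m(z)\,dz .
\]
Write $\min(m,\tilde m)=\vartheta\tilde m$, with $0\le\vartheta\le1$. By Lemma~\ref{lem:noise},
\[
\beta_t\le3e^{-L}+\int\Pr(G_D^c)\,\Nor(\zeta,D)\vartheta\,d\Pi+\int\ex\big[\one_{G_D}\Nor(\Delta+S+\zeta,D)F\big]\,d\Pi .
\]
The first integral is at most $Cd^2e^{-L}$, because $\int\vartheta\tilde m\le1$. In particular, it is not multiplied by the mass of $\Pi$. By Proposition~\ref{prop:comp}, H\"older's inequality and Lemma~\ref{lem:noise}, the second integral is at most
\[
e^{C_3a}\Big[\ex\,\{\Nor(k_{t-1}\hat\mu,k_{t-1}\hat\Sigma)*\tilde m\}F\Big]^{1/4}\le e^{C_3a}\big(e^{C_4qa}/A+e^{-qa}\big)^{1/4},
\]
where $C_3$ and $C_4$ do not depend on $q$.

Take $q=4(C_3+1)$ and $A=e^{(C_4+1)qa}$. Since $a\ge L$, we get $\beta_t\le Cd^2e^{-L}$. As $T\le1+32d\log n$, a large $C_0$ gives $\sum_t\beta_t\le\eta/6$. Now choose $M=\lceil36T^2A/\eta^2\rceil$ and $\delta=\eta/(6MT)$. Lemma~\ref{lem:smc} proves \eqref{eq:L1}.

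\emph{Cost.}
Each of $d$, $\log n$, $T$, $M$, $|\mathcal R|$ and $1/\delta$ is at most $e^{Ca}$. The algorithm simulates $n(M+2d)$ records. Storing databases by pointers to their parents, all work outside the evaluations costs at most $ne^{Ca}$.

Each term of $\hat\psi_t(y)$ is a fixed multiple of $\int e^{-|z|^2/2-U(z)}\,dz$, where
\[
U(z)=\epsilon\big\|y-k_t\hat\mu-(k_t\hat\Sigma+R)^{1/2}z\big\| .
\]
The function $U$ is convex, with a Lipschitz constant $\lambda\le ne^{Ca}$. The integrand is thus $1$-strongly log-concave. Its mode is within distance $\lambda$ of the origin, and it is within a factor $e$ of its maximum on the ball of radius $1/(2+2\lambda)$ around the mode.

\citet{lovasz} show that a log-concave function given by an evaluation oracle can be maximized, rounded and integrated to a fixed relative accuracy in polynomial time. The polynomial is in the dimension, the logarithm of the ratio of such outer and inner radii, and the logarithm of the inverse failure probability. We use their algorithm with failure probability $\delta/|\mathcal R|$ for each of the at most $MT|\mathcal R|$ integrals. Their total cost is at most $e^{Ca}$.
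\end{proof}

\subsection{Consistency, CLT and Marginal Likelihood}\label{app:outer}

Put $W_i=\tilde w_i/p(s)$, $w_i=w(\theta_i)$ and $\varphi_i=\varphi(\theta_i,x^{(i)})$. A bar denotes an average over $i\le N$. The particles are i.i.d., and \eqref{eq:proper} gives
\begin{equation}\label{eq:means}
\ex W_i=1,\qquad\ex[W_i\varphi_i]=\ex_\pi[\varphi],\qquad\ex|W_i-w_i|=\err(s).
\end{equation}

By \eqref{eq:proper} again, the law of $x^{(i)}$ given $\theta_i$ is within total variation distance $\ex[|\hat p^{(i)}/p(s\mid\theta_i)-1|\mid\theta_i]$ of $\pi(x\mid\theta_i,s)$. Couple $x^{(i)}$ maximally with a draw $x_*^{(i)}$ from the latter law, independently over $i$. For $0\le\varphi\le1$, define
\[
X_i=W_i(\varphi_i-\ex_\pi[\varphi]),\qquad Y_i=w_i\{\varphi(\theta_i,x_*^{(i)})-\ex_\pi[\varphi]\},\qquad\mathcal D=\overline{|W-w|}+\overline{|X-Y|}.
\]
Then $\ex\mathcal D\le3\err(s)$, $\ex Y_i=0$ and $\ex Y_i^2=V\le\chi$. The estimation error is $\mathcal E=\hat\ex[\varphi]-\ex_\pi[\varphi]=\bar X/\bar W$.

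\begin{proof}[Proof of Theorems~\ref{thm:cons} and~\ref{thm:evidence}]
Almost sure convergence follows from \eqref{eq:means} and the strong law of large numbers. Since $\mathcal E=\bar X+\mathcal E(1-\bar W)$ and $|\mathcal E|\le1$,
\[
|\mathcal E|\le|\bar Y|+|\bar w-1|+\mathcal D .
\]
The first two terms each have mean at most $\sqrt{\chi/N}$, which proves Theorem~\ref{thm:cons}. Theorem~\ref{thm:evidence} follows from $\hat p(s)/p(s)=\bar W$, \eqref{eq:means}, and $|\bar W-1|\le|\bar w-1|+\overline{|W-w|}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:clt} and~\ref{thm:ci}]
We may assume that $u$ is below a small universal constant. Put $\lambda=\log(1/u)$. Since $B\ge1$ and $V\le\chi\le B$, we have $u^2\ge B/N\ge1/N$. Apply Bernstein's inequality to $w_i$, $Y_i$ and $Y_i^2$, and Markov's inequality to $\mathcal D$. With probability at least $1-Cu$,
\[
|\bar w-1|\le Cu\lambda,\qquad|\bar Y|\le C\lambda\sqrt{V/N},\qquad\big|\overline{Y^2}/V-1\big|\le Cu\lambda,\qquad\mathcal D\le\frac BN=u\sqrt{V/N}.
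\]
On this event $\bar W=1+O(u\lambda)$. Writing $T_0=\sqrt{N/V}\,\bar Y$, we obtain
\begin{equation}\label{eq:pert}
\sqrt{N/V}\,\mathcal E=\{T_0+O(u)\}\{1+O(u\lambda)\}.
\end{equation}
Also $\bar W^2\hat V=\overline{(X-\mathcal EW)^2}$. The triangle inequality in $\R^N$ gives
\[
\Big|\bar W\hat V^{1/2}-\big(\overline{Y^2}\big)^{1/2}\Big|\le\sqrt N\,\mathcal D+|\mathcal E|\sqrt{B\bar w}\le Cu\lambda\sqrt V .
\]
So $\hat V/V=1+O(u\lambda)$, and \eqref{eq:pert} also holds with $\hat V$ in place of $V$ on the left.

Since $\ex|Y_i|^3\le BV$, the classical Berry--Esseen theorem puts the distribution function of $T_0$ within $Cu$ of $\Phi$. Shifting the argument of $\Phi$ by $O(u)$ and multiplying it by $1+O(u\lambda)$ changes $\Phi$ by $O(u\lambda)$, uniformly in the argument. This proves both theorems.
\end{proof}

\end{document}
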